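# A Convergence Barrier for Multi-Stage Unfolded Linearized ADMM Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linearized ADMM (LADMM) updates each block by one proximal Euler step. It is natural to expect a more accurate update to be at least as reliable. Examples are the forecast and correction of Trapezoid LADMM, a Runge–Kutta step, and a few inner proximal gradient steps. We prove that this expectation is false. We attach a rational function, the resistance, to each explicit proximal scheme. If the resistance is not affine, then however small the step sizes are, there is a smooth, strongly convex 2×2 problem on which the scheme diverges geometrically from almost every starting point. In particular, ADMM with $s$ warm-started inner proximal gradient steps, which converges for $s=1$ and $s=\infty$, can diverge for every $s$ in between. These methods and the explicit Trapezoid LADMM also fail on the $\ell_1$–$\ell_1$ recovery model. In contrast, we show that Adams–Bashforth schemes of every order converge on all convex problems that have a KKT point.

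**KEYWORDS:** unfolded LADMMs, Runge–Kutta methods, multistep methods, inexact ADMM, nonlinear instability

## 1 INTRODUCTION

Many inverse problems take the form

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+y=b,\tag{1}$$

where $f$ and $g$ are closed proper convex functions on Euclidean spaces. A standard example is sparse recovery under impulsive noise:

$$\min_{x,y}\ \alpha\|x\|_1+\|y\|_1\quad\text{s.t.}\quad Ax+y=b.\tag{2}$$

An unfolded network turns the iterations of a solver for (1) into layers [2]. Its interpretation as an optimization method rests on the convergence of that solver.

An et al. [1] read an LADMM layer as an Euler step for a differential equation (DE), and asked whether better integrators give better networks. Their explicit Trapezoid LADMM (TLADMM) updates each block by a proximal forecast and a proximal correction. They argued that it inherits convergence from the implicit trapezoid scheme once the correction map is a contraction. They proposed other higher-order methods, including multistep methods, for future study.

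The same issue arises outside unfolding, because ADMM subproblems are often treated by a fixed number of inner iterations [3]. We ask two questions.

1. Does a more accurate explicit block update preserve the convergence of LADMM, at least for small steps?
2. Can high order be combined with convergence on all convex problems?

**Our Contributions:**

- We answer the first question negatively for a large class of schemes (Theorem 1). It includes TLADMM with any finite positive number of corrections, all proximal Runge–Kutta schemes of order at least two with positive nodes, and inner ISTA or FISTA loops of any fixed length $s\ge2$.
- We show that TLADMM and inner ISTA loops fail on a nondegenerate instance of (2), from an open set of starting points (Theorem 2). This disproves the convergence argument for the explicit scheme in [1, Section 4].
- We answer the second question positively. An Adams LADMM scheme of any order uses one proximal map per block and converges under a step condition that is independent of $f$ and $g$ (Theorem 3).

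## 2 RELATED WORKS

**ADMMs and DEs.** Continuous limits of ADMM were derived in [4, 5]. Convergence of LADMM follows from the theory of ADMM with a fixed proximal metric [6, 7].

**Inexact ADMMs.** ADMM tolerates summable errors [8], and relative-error versions monitor an inner stopping test [9]. A fixed number of inner iterations has been justified in two relevant settings. Bredies and Sun [10] treat symmetric linear iterations for quadratic subproblems. Liu, Xu and Yin [11] treat nonlinear subproblems under strong convexity and conditions on the parameters. Theorem 1 shows that no fixed number $s\ge2$ of inner proximal gradient steps works for all strongly convex problems.

**Counterexamples.** Solodov and Svaiter [12] showed that a constant relative error can destabilize the proximal point method. Their operator is a rotation and their errors are chosen adversarially. Our errors are produced by the inner solver itself on a convex minimization problem. Divergence of three-block ADMM [13] is a linear phenomenon. Our examples have two blocks and are nonlinear, like the heavy-ball example of [14]. To our knowledge, divergence has not previously been proved for the schemes considered here.

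**Techniques.** Slow rotations caused by nearly parallel subspaces underlie lower bounds for ADMM [15, 16]. We show that intermediate stages can feed energy into such a rotation, using classical averaging and time-scale separation [17]. Our positive result follows the Lyapunov argument of [6, 7]. Replacing an extra evaluation by a past iterate is familiar from reflected splitting [18], and multistep proximal methods are studied in [19].

## 3 SCHEMES FOR UNFOLDED LADMMS

### 3.1 A General Explicit Scheme

Let $\mathrm{Prox}_\phi(v)=\arg\min_u\{\phi(u)+\frac12\|u-v\|^2\}$. Fix positive scalars $\tau,\gamma,\beta,h$, put $t=\tau\beta$, and define

$$F_k(x)=-A^\top(\lambda_k/\beta+Ax+y_k-b),\qquad G_k(y)=-(\lambda_k/\beta+Ax_{k+1}+y-b).$$

An $x$-update with $s$ stages and memory $L$ sets $u_j=x_{k+j}$ for $-L\le j\le0$ and computes

$$u_i=\mathrm{Prox}_{c_i\tau f}\Big(\sum_{j=0}^{i-1}\bar a_{ij}u_j+t\sum_{j=-L}^{i-1}a_{ij}F_k(u_j)\Big),\quad 1\le i\le s,\qquad x_{k+1}=u_s.\tag{3}$$

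Here $\sum_j\bar a_{ij}=1$ and $c_i=\sum_ja_{ij}>0$, so KKT points are fixed points. We set $x_j=x_0$ for $j<0$. For $L=0$, (3) is a proximal version of the Shu–Osher form of a Runge–Kutta method [20].

The $y$-update is any scheme of the form (3) with $L=0$, with $\tau f$ and $tF_k$ replaced by $(\gamma/\beta)g$ and $\gamma G_k$. The Euler update with $\gamma=1$ is the exact $y$-minimization of ADMM. The layer ends with

$$\lambda_{k+1}=\lambda_k+h\beta(Ax_{k+1}+y_{k+1}-b).$$

In the notation of [1], $\tau=h/\theta$, $\gamma=h/\eta$ and $W=A$. The *order* of a scheme will mean the order of the underlying integrator for the block equation $\dot x=F_k(x)$.

### 3.2 The Resistance of a Scheme

Define polynomials by

$$p_i(z)=c_i+\sum_{j=1}^{i-1}(\bar a_{ij}-a_{ij}z)p_j(z),\qquad n_i(z)=z\sum_{j=1}^Lj\,a_{i,-j}+\sum_{j=1}^{i-1}(\bar a_{ij}-a_{ij}z)n_j(z).$$

The **resistance** is $\varrho=(1-n_s)/p_s$. When $f=0$, moving by the same increment $\Delta$ in every layer requires the force $tF_k(x_k)=\varrho(tA^\top A)\Delta$.

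**Table 1: Resistances of common block updates.**

| Update | $\varrho(z)$ | Affine? |
|---|---|---|
| Euler | $1$ | yes |
| TLADMM | $1/(1-z/2)$ | no |
| Trapezoid with $s-1\ge1$ corrections | $(1+z/2)/(1-(-z/2)^s)$ | no |
| Implicit trapezoid (limit $s\to\infty$) | $1+z/2$ | yes |
| $s\ge2$ inner ISTA steps | $z/(1-(1-z)^s)$ | no |
| Exact ADMM (limit $s\to\infty$) | $z$ | yes |
| Adams–Bashforth of order $\ge2$ | $1+z/2$ | yes |

### 3.3 The Adams LADMM Scheme

For real coefficients with $\sum_{j=0}^La_j=1$, consider

$$\begin{cases}x_{k+1}=\mathrm{Prox}_{\tau f}\big(x_k+tF_k(\sum_{j=0}^La_jx_{k-j})\big),\\ y_{k+1}=\mathrm{Prox}_{(\gamma/\beta)g}\big(y_k+\gamma G_k(y_k)\big),\\ \lambda_{k+1}=\lambda_k+h\beta(Ax_{k+1}+y_{k+1}-b).\end{cases}\tag{4}$$

Since $F_k$ is affine, the Adams–Bashforth coefficients give an $x$-update of order $L+1$. For $(a_0,a_1)=(\frac32,-\frac12)$, it is the correction step of TLADMM with the proximal forecast replaced by $2x_k-x_{k-1}$.

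## 4 CONVERGENCE ANALYSIS

**Proof sketch:** A small singular value $\varepsilon$ of $A$ makes one primal and one dual coordinate rotate at speed of order $\varepsilon$. The damping is only of order $\varepsilon^2$. Intermediate stages make small excursions in a second primal coordinate, so the speed of the first coordinate depends on the curvature of $f$ in the second. We vary that curvature in phase with the rotation, which produces growth of order $\varepsilon$. Complete proofs are in the Appendix.

Let $p^g$ be the final-stage polynomial of the $y$-update, and put $\bar\gamma=\gamma p^g(\gamma)$. Thus $\bar\gamma=\gamma$ for Euler and $\bar\gamma=\gamma(1-\gamma/2)$ for TLADMM.

**Assumption 1.** $p_s(0)>0$ and $0<\bar\gamma(2+h)<4$.

The first condition says that the scheme moves forward in time. The second is exactly the condition for convergence of $(y_k,\lambda_k)$ to the solution in the trivial case $A=0$, $g=0$.

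### 4.1 The Barrier

**Theorem 1.** *Suppose that Assumption 1 holds and $\varrho$ is not affine. Then there is an instance of (1) with the following properties.*

- *$A$ is an invertible $2\times2$ matrix, of norm as small as desired.*
- *$f$ is strongly convex with Lipschitz gradient, and $g$ is a positive definite quadratic.*
- *For almost every $(x_0,y_0,\lambda_0)$, the sequence $x_k$ is unbounded and $\liminf_k\|(x_k,\lambda_k)\|^{1/k}>1$.*

*On the same instance, the conclusion holds for every sequence of layer-dependent scalars in a fixed neighborhood of $(\tau,\gamma,\beta,h)$.*

Appending a decoupled coordinate gives $\|A\|$ any prescribed positive value. Hence no step rule based on $\|A\|$ can restore convergence.

**Corollary 1.** *Let $L=0$ and let Assumption 1 hold. The conclusion of Theorem 1 holds whenever the stability polynomial $1-zp_s(z)$ has degree at least two. This includes every scheme of order at least two, and inner ISTA or FISTA loops of any fixed length $s\ge2$.*

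The dependence of the instance on the step sizes can be removed in infinite dimension.

**Corollary 2.** *Fix a scheme whose resistance is not affine. There are one convex problem in $\ell^2$, with $\|A\|\le1$ and a unique KKT point, and one starting point, such that the iterates are unbounded for every choice of constant scalars satisfying Assumption 1.*

### 4.2 Failure on the $\ell_1$–$\ell_1$ Model

**Theorem 2.** *Suppose that Assumption 1 holds, and that the $x$-update is that of TLADMM or consists of $s\ge2$ inner ISTA steps. Then there is an instance of (2), with an invertible $2\times2$ matrix of arbitrarily small norm and a unique, strictly complementary solution, on which $x_k$ is bounded but does not converge, for all starting points in a nonempty open set.*

Because $\|A\|$ is small, the contraction condition of [1, Assumption 1] holds on this instance whenever $\gamma<2$. That condition therefore does not imply convergence of the explicit scheme. The theorem of [1] on the implicit scheme is not affected.

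### 4.3 Convergence of Adams LADMM

For (4), put $\kappa_l=-\sum_{j\ge l}a_j$ and $C_a=\sum_{l=1}^L(2l+1)|\kappa_l|$.

**Theorem 3.** *Suppose that (1) has a KKT point, that $(1+C_a)\,t\|A\|^2<1$, and that either $\gamma+h<2$ or $\gamma=h=1$. Then (4) converges to a KKT point. The averages of the first $K$ iterates have objective error and constraint violation $O(1/K)$.*

For the second-order scheme, the step condition is $\tau\beta\|A\|^2<2/5$. Taking $L=0$ shows that Euler LADMM converges on the instances of Theorems 1 and 2.

## 5 CONCLUSIONS AND FUTURE WORK

Raising the order of a block update through explicit proximal Runge–Kutta stages destroys the general convergence guarantee of LADMM. Raising it through past iterates preserves the guarantee.

The instability we construct is slow. Our results concern the solver that a network unfolds, and they do not contradict the empirical gains reported in [1] at small depth. Affine resistance is necessary for convergence on all convex problems, but we have not shown that it is sufficient. The simplest open case is an Adams–Bashforth forecast followed by a trapezoid correction.

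## APPENDIX

Coordinates are written $x^{(1)},x^{(2)}$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and let $\mathbf 1=e_1+e_2$. Put

$$D=\frac1{\bar\gamma}-1,\qquad Z=\begin{pmatrix}1-\bar\gamma&-\bar\gamma\\h(1-\bar\gamma)&1-h\bar\gamma\end{pmatrix}.$$

We have $\det Z=1-\bar\gamma$ and $\operatorname{tr}Z=2-\bar\gamma(1+h)$. Hence Assumption 1 gives $Z$ spectral radius less than one.

### A. Proof of Theorem 1

#### A.1 A Slow–Fast Lemma

Fix constants $C_0$ and $0<\vartheta<1$, and a norm on $\mathbb R^n$. Consider maps $V:\mathbb R^2\times\mathbb R^n\to\mathbb R^2$ and $W:\mathbb R^2\times\mathbb R^n\to\mathbb R^n$. Call the pair *regular* if both maps are positively homogeneous of degree one and $C_0$-Lipschitz, and each $W(X,\cdot)$ is a $\vartheta$-contraction. The fixed point $\zeta^*(X)$ of $W(X,\cdot)$ is then Lipschitz and positively homogeneous. Put $V_*(X)=V(X,\zeta^*(X))$.

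**Lemma 1.** *Let $(V,W)$ be regular. Suppose that, in the polar coordinates of some basis, $\dot X=V_*(X)$ reads $\dot\rho=\rho\,a(\theta)$, $\dot\theta=\Omega(\theta)>0$, and that*

$$\Lambda=\int_0^{2\pi}\frac{a(\theta)}{\Omega(\theta)}\,d\theta>0.$$

*Then there is $\eta>0$ with the following property. Let $0<\varepsilon\le\eta$, and let $(V_k,W_k)$ be regular pairs within $\eta$ of $(V,W)$ on the unit sphere. Consider*

$$X_{k+1}=X_k+\varepsilon V_k(X_k,\zeta_k),\qquad\zeta_{k+1}=W_k(X_k,\zeta_k).$$

*For each $\zeta_0$ and all $X_0$ with at most one exception, $\liminf|X_k|^{1/k}>1$ and both coordinates of $X_k$ are unbounded. No start with $X_0\ne0$ and $\zeta_0=\zeta^*(X_0)$ is exceptional.*

*Proof.* Put $E_k=|\zeta_k-\zeta^*(X_k)|$. The Lipschitz bounds give

$$E_{k+1}\le\vartheta E_k+C\eta(|X_k|+E_k),\qquad X_{k+1}=X_k+\varepsilon V_*(X_k)+O\big(\varepsilon E_k+\varepsilon\eta|X_k|\big).\tag{5}$$

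The function

$$\mathcal N=\rho\exp\Big(\frac{\Lambda\theta}{2\pi}-\int_0^\theta\frac a\Omega\Big)$$

is well defined, homogeneous, comparable to $|X|$, and $C^1$ away from zero. It satisfies $\nabla\mathcal N\cdot V_*=\mathcal N\Omega\Lambda/2\pi$.

Choose $\iota>0$ small, and then $\eta$ much smaller. By (5), the cone $\{X\ne0,\ E\le\iota|X|\}$ is invariant. In this cone, $\mathcal N(X_{k+1})\ge(1+c\varepsilon)\mathcal N(X_k)$ for some $c>0$, and the angle advances by an amount between $c\varepsilon$ and $C\varepsilon$. So the conclusion holds for every trajectory that enters the cone.

A trajectory that never enters has $|X_k|\le E_k/\iota$ for all $k$. By (5), it satisfies $X_k=O(\vartheta_1^k)$, where $\vartheta_1=(1+\vartheta)/2$.

Finally, take two trajectories with the same $\zeta_0$, and denote their differences by $\delta X_k,\delta\zeta_k$. Put $B=2C_0/(1-\vartheta)$ and $\vartheta_2=1-\varepsilon C_0(1+B)$. For small $\eta$ we have $\vartheta_2>\vartheta_1$. If $|\delta\zeta_k|\le B|\delta X_k|$, then

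$$|\delta\zeta_{k+1}|\le\vartheta_1B|\delta X_k|,\qquad|\delta X_{k+1}|\ge\vartheta_2|\delta X_k|.$$

By induction, $|\delta X_k|\ge\vartheta_2^k|\delta X_0|$. Hence two distinct such trajectories cannot both avoid the cone. ∎

#### A.2 The Instance

Take $b=0$ and

$$A=\begin{pmatrix}\sigma&\sigma\\\varepsilon&\varepsilon\chi\end{pmatrix},\qquad f(x)=\tau^{-1}\Phi(\varepsilon x^{(1)},x^{(2)}),\qquad g(y)=\varepsilon^2(y^{(1)})^2+\varepsilon^{-2}(y^{(2)})^2,\tag{6}$$

where

$$\Phi(\xi,w)=\frac\kappa2(\xi^2+w^2)+\delta\,\psi(\xi,w),\qquad\psi(\xi,w)=\frac{\xi^3w}{\xi^2+w^2},\qquad\psi(0,0)=0.$$

The function $\psi$ is homogeneous of degree two and smooth away from zero, so $\nabla\psi$ is Lipschitz. Thus $f$ is strongly convex with Lipschitz gradient when $|\delta|$ is small. Subscripts on $\Phi$ and $\psi$ denote partial derivatives. We choose the parameters in the order $\sigma,\kappa,\chi,\delta,\varepsilon$.

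**Step 1: Rescaling.** Write

$$x_k=(\xi,\varepsilon w),\quad\lambda_k/\beta=(\varepsilon\mu,m),\quad Ax_k+y_k=\varepsilon(r,\hat r),\quad u_j=x_k+\varepsilon d_j.$$

Then $X=(\xi,m)$ and $\zeta=(w,r,\hat r,\mu,d_{-1},\dots,d_{-L})$ are linear coordinates for the state. Set $\bar a_{ij}=0$ for $j<0$. The stage equations become

$$d_i+c_i\begin{pmatrix}\varepsilon\Phi_1\\\Phi_2\end{pmatrix}\big(\xi+\varepsilon d_i^{(1)},w+d_i^{(2)}\big)=c_i\varphi+\sum_{j<i}(\bar a_{ij}I-a_{ij}tA^\top A)d_j,\tag{7}$$

where $d_0=0$ and $\varphi=-t\sigma(\mu+r)\mathbf 1-t(m+\varepsilon\hat r)(1,\chi)^\top$.

Every proximal map of $g$ in the layer is a diagonal matrix $\operatorname{diag}(1,0)+O(\varepsilon^2)$. Therefore the next state is

$$\begin{aligned}\xi^+&=\xi+\varepsilon d_s^{(1)},& m^+&=m+\varepsilon h\hat r^+,\\ w^+&=w+d_s^{(2)},&\hat r^+&=\xi+O(\varepsilon),\\ r^+&=(1-\bar\gamma)(r+\sigma\mathbf 1^\top d_s)-\bar\gamma\mu+O(\varepsilon),&\mu^+&=\mu+hr^+,\end{aligned}\tag{8}$$

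together with $d_j^+=d_{j+1}-d_s$ for $j<0$. The $O(\varepsilon)$ terms are linear in $(X,\zeta,d_s)$.

Thus a layer has the form $X^+=X+\varepsilon V$, $\zeta^+=W$. The maps $V,W$ are positively homogeneous. They depend continuously on $\varepsilon$, including at $\varepsilon=0$. They also depend continuously on the scalars of the layer, when the instance and the rescaling are held fixed. For $\delta=0$ they are linear. Solving (7) stage by stage shows that, for small $\delta$, they differ from these linear maps by maps with Lipschitz constant $O(\delta)$, uniformly for small $\varepsilon$ and nearby scalars.

In Steps 2–4 we set $\varepsilon=0$. Then $tA^\top A$ equals $Q=q\mathbf 1\mathbf 1^\top$, where $q=t\sigma^2$.

**Step 2: The quadratic case $\delta=0$.** As $\kappa\to\infty$, (7) gives $d_i^{(2)}\to-w$. The linear map $W(0,\cdot)$ therefore has a limit, which is continuous in $\sigma$. At $\sigma=0$, this limit acts by $Z$ on $(r,\mu)$ and nilpotently on the other variables. So for small $\sigma$ and all sufficiently large $\kappa$, the map $W(X,\cdot)$ is a contraction in a suitable norm.

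At its fixed point, (8) gives, for some scalar $v$,

$$d_s=ve_1,\qquad d_{-j}=-jve_1,\qquad r=0,\qquad\mu=D\sigma v.$$

Put $\tilde\varphi=\varphi-\kappa we_2$ and $J_i=\operatorname{diag}(1,(1+c_i\kappa)^{-1})$. Then (7) reads

$$d_i=J_i\Big(c_i\tilde\varphi+\sum_{j<i}(\bar a_{ij}I-a_{ij}Q)d_j\Big).$$

With $d_{-j}=-j\Delta$, this recursion gives $d_s=S(\kappa)\tilde\varphi+N(\kappa)\Delta$, where $S$ and $N$ are rational matrix functions. At the fixed point, therefore, $\tilde\varphi^{(1)}=R(\kappa)v$ with

$$R=e_1^\top S^{-1}(I-N)e_1=\frac{S_{22}(1-N_{11})+S_{12}N_{21}}{S_{11}S_{22}-S_{12}S_{21}}.$$

At $\kappa=0$ we have $S=p_s(Q)$ and $N=n_s(Q)$. As $\kappa\to\infty$, the recursion gives

$$S_{11}\to p_s(q),\quad N_{11}\to n_s(q),\quad\kappa S_{22}\to1,\quad S_{12},S_{21},N_{21}=O(1/\kappa).$$

The matrix $Q$ has eigenvalues $0$ and $2q$, with eigenvectors $(1,-1)$ and $(1,1)$. Hence

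$$R(0)=\tfrac12\big(\varrho(0)+\varrho(2q)\big),\qquad R(\infty)=\varrho(q).$$

Let $\varrho_jz^j$ be the first nonzero Taylor term of $\varrho$ with $j\ge2$. It exists because $\varrho$ is not affine. Then

$$R(0)-R(\infty)=(2^{j-1}-1)\varrho_jq^j+O(q^{j+1}).$$

Fix $\sigma>0$ so small that this difference is nonzero and $\varrho(q)+qD>0$. The latter is possible because $\varrho(0)=1/p_s(0)>0$. Now $R$ is a nonconstant rational function. So we may fix $\kappa$ large with $R'(\kappa)\ne0$ and $R(\kappa)+qD>0$.

We also have $\tilde\varphi^{(1)}=-qDv-tm$. Consequently,

$$v=-M(\kappa)m,\qquad M=\frac t{R+qD}>0,\qquad M'(\kappa)\ne0.$$

At the fixed point, the stage positions have the form $w+d_i^{(2)}=\omega_im$. Changing $\chi$ only shifts $w$, and leaves $\tilde\varphi$ and all $d_i$ unchanged. Hence

$$\omega_i=\omega_i^0-t\chi/\kappa,\tag{9}$$

with $\omega_i^0$ independent of $\chi$.

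**Step 3: The perturbation.** Add an input $-c_iI_ie_2$ to the right side of the $i$-th linear stage equation. The fixed point depends linearly on $X$ and $I=(I_1,\dots,I_s)$, so

$$v=-Mm+\sum_i\nu_iI_i,\qquad w+d_i^{(2)}=\omega_im+O(|I|).$$

The coefficients $\nu_i$ do not depend on $\chi$, because $\chi$ enters only as a coefficient of $m$.

Taking $I_i=\delta(w+d_i^{(2)})$ amounts to replacing $\kappa$ by $\kappa+\delta$. Comparing first-order terms gives

$$\sum_i\nu_i\omega_i=-M'(\kappa)\ne0.\tag{10}$$

The function $\Phi$ in (6) corresponds instead to $I_i=\delta\psi_2(\xi,w+d_i^{(2)})$. For small $\delta$, the pair $(V,W)$ is regular by Steps 1 and 2, and $\dot X=V_*(X)$ is

$$\dot\xi=-Mm+\delta\sum_i\nu_i\psi_2(\xi,\omega_im)+O(\delta^2|X|),\qquad\dot m=h\xi.$$

**Step 4: Growth over one revolution.** Put $\xi=\rho\cos\theta$ and $m=\rho\sqrt{h/M}\sin\theta$. Then $\Omega=\sqrt{hM}+O(\delta)$, and

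$$\Lambda=\frac\delta{\sqrt{hM}}\sum_i\nu_i\,\Gamma\big(\omega_i\sqrt{h/M}\big)+O(\delta^2),\tag{11}$$

where $\Gamma(\omega)=\int_0^{2\pi}\cos\theta\,\psi_2(\cos\theta,\omega\sin\theta)\,d\theta$. For $\omega>0$,

$$\Gamma(\omega)=\frac d{d\omega}\int_0^{2\pi}\frac{\omega\cos^4\theta\,d\theta}{\cos^2\theta+\omega^2\sin^2\theta}=\frac d{d\omega}\,\frac{\pi\omega(1+2\omega)}{(1+\omega)^2}=\frac{\pi(1+3\omega)}{(1+\omega)^3}.$$

For sufficiently negative $\chi$, all $\omega_i$ are positive by (9). The sum in (11) then agrees with a rational function of $\chi$.

Group the indices according to the value of $\omega_i^0$. By (10), some group has nonzero total weight $\sum\nu_i$. That group contributes a triple pole which no other group can cancel. So the rational function is not identically zero.

Fix a sufficiently negative $\chi<0$ at which the sum is nonzero. Then fix a small $\delta$ of the same sign as the sum. We obtain $\Omega>0$ and $\Lambda>0$.

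**Step 5: Conclusion.** By Step 1, Lemma 1 applies to the actual layers for small $\varepsilon>0$ and all scalars near the given ones. For each $\zeta_0$, at most one $X_0$ is exceptional. The exceptional set is Borel, so it has measure zero by Fubini's theorem. Finally, $\det A=\sigma\varepsilon(\chi-1)\ne0$, and $\|A\|\to\sqrt2\sigma$ as $\varepsilon\to0$. ∎

#### A.3 The Corollaries

*Proof of Corollary 1.* If $L=0$, then $\varrho=1/p_s$, which is affine only if the polynomial $p_s$ is constant. Order at least two forces $p_s(z)=1-z/2+O(z^2)$. For ISTA or FISTA with momentum coefficients $m_i\ge0$,

$$p_i=1+(1-z)\big((1+m_i)p_{i-1}-m_ip_{i-2}\big),\qquad p_0=0,\quad p_1=1.$$

Hence $p_s(0)>0$ and $\deg p_s=s-1$. ∎

*Proof of Corollary 2.* Countably many of the neighborhoods in Theorem 1 cover all admissible scalars. For the $n$-th neighborhood, take the instance (6) with $\|A_n\|\le1$. The last assertion of Lemma 1 gives a starting point that diverges for all scalars in that neighborhood. By homogeneity, we may scale it to have norm $2^{-n}$.

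Take the direct sum of these instances and starting points. The objectives are closed, proper and convex, and zero is the unique KKT point. The scheme acts separately on the summands, and at least one summand diverges. ∎

### B. Proof of Theorem 2

Put $P=p_s(0)$ and $\ell_i=-p_i'(0)/p_i(0)$. For both schemes, $\bar a_{ij}\ge0$ and $\ell_i=(i-1)/2$. Let $\ell=\ell_s-\frac14$. Then $\ell>0$, and $\ell>\ell_i$ for all $i<s$.

**Step 1: The instance.** Fix $0<a_*\le\frac14$ with $4\beta a_*\sqrt{h/(Pt)}\le1$. Take $A$ as in (6). Let $q=t\sigma^2$ be small, and set

$$\varepsilon=q^{5/2},\qquad\chi=q(DP+\ell),\qquad\nu=\frac{ta_*}{2\ell}\sqrt q.$$

All asymptotic notation in this proof refers to $q\to0$. Define

$$x^*=y^*=e_1,\quad b=Ax^*+y^*,\quad\lambda^*=\Big(-1,-\frac{q\nu}{\tau(1-\chi)}\Big),\quad\alpha=\sigma-\varepsilon\lambda^{*(2)}.$$

Then $-A^\top\lambda^*=(\alpha,\alpha-q\varepsilon\nu/\tau)$ and $|\lambda^{*(2)}|<1$. So this is a strictly complementary KKT point. Every solution has $x^{(2)}=y^{(2)}=0$, and the constraint then determines it uniquely.

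Write

$$x_k-x^*=(\xi,w),\qquad(\lambda_k-\lambda^*)/\beta=(\mu,m),\qquad r=(Ax_k+y_k-b)^{(1)}.$$

Also put $\zeta=(r,\mu)$, $v=-tm$, $\hat\xi=\xi+\chi w$ and $Q=tA^\top A=q\mathbf 1\mathbf 1^\top+O(\varepsilon^2)$.

We work in the regime where, in every stage, $x^{(1)}$ and $y^{(1)}$ are positive, $x^{(2)}\ge0$ and $y^{(2)}=0$. Step 2 verifies that this regime persists. In it, the displacements $d_i=u_i-x_k$ satisfy

$$d_i=c_i\varphi+\sum_{1\le j<i}(\bar a_{ij}I-a_{ij}Q)d_j+\pi_ie_2,$$

$$\varphi=-t\sigma(\mu+r)\mathbf 1-t\varepsilon(m+\varepsilon\hat\xi)(1,\chi)^\top-q\varepsilon\nu e_2.$$

Here the *push* $\pi_i\ge0$ is the least amount that makes $w+d_i^{(2)}\ge0$. Thus the increment $\Delta=x_{k+1}-x_k$ is

$$\Delta=p_s(Q)\varphi+\sum_i\pi_iU_i(Q)e_2,\tag{12}$$

where the $U_i$ are polynomials with $U_s=1$ and $U_i(0)\ge0$. The other variables satisfy

$$m^+=m+h\varepsilon\hat\xi^+,\qquad\zeta^+=Z\zeta+\sigma D(\mathbf 1^\top\Delta)(I-Z)e_2.\tag{13}$$

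Define

$$H=p_s(Q)^{-1}+qD\mathbf 1\mathbf 1^\top,\qquad\mathcal E=\tfrac12(\xi,w)H(\xi,w)^\top+\frac t{2h}m^2,\qquad\tilde\zeta=\zeta-\sigma DP\varepsilon ve_2.$$

We measure $\tilde\zeta$ in a norm for which $Z$ is a contraction. For a constant $C_1$ fixed below, call a state *admissible* if $y^{(2)}=0$ and

$$\xi>0,\quad\sqrt{2P\mathcal E}\in[a_*/2,2a_*],\quad|m|\le q,\quad0\le w\le q^{7/4},\quad|\tilde\zeta|\le C_1\sigma q\varepsilon.$$

We show that an admissible state returns to an admissible state after one revolution. Start at such a state and put $a=\xi_0$, so that $a=\sqrt{2P\mathcal E_0}+O(q)$.

**Step 2: The leading motion.** Suppose that $\xi,m,w$ are bounded, $|\tilde\zeta|\le C_1\sigma q\varepsilon$, and $q\le1/C_1$. Then, with constants independent of $C_1$,

$$d_i^{(1)}=p_i(0)\varepsilon v+O(q\varepsilon),\qquad d_i^{(2)}=O(q\varepsilon),\qquad\pi_i=O(q\varepsilon).$$

By (13), $\tilde\zeta^+=Z\tilde\zeta+O(\sigma q\varepsilon)$. So the bound on $\tilde\zeta$ propagates if $C_1$ is a sufficiently large constant.

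Put $\Omega=\sqrt{Pth}$ and $T=2\pi/\Omega$. For $\varepsilon k\le2T$, the discrete Gronwall inequality gives

$$\xi_k=a\cos(\Omega\varepsilon k)+O(q),\quad m_k=a\sqrt{h/(Pt)}\sin(\Omega\varepsilon k)+O(q),\quad w_k=O(q).\tag{14}$$

These bounds verify the assumed regime inductively:

- All stage values of $x^{(1)}$ and $y^{(1)}$ exceed $1/3$.
- We have $\beta|G_k^{(2)}(y_k)|\le\frac12+o(1)$, so every stage thresholds $y^{(2)}$ to zero.
- The thresholds for $x^{(2)}$ have order $\sigma\gg q\varepsilon$, so no stage reaches the negative branch.

Let $N$ be the first index with $\varepsilon N>3T/4$ and $m_N\ge0$. Then $\varepsilon N=T+O(q)$, $m_N=O(\varepsilon)$ and $\xi_N=a+O(q)$.

**Step 3: The pushes.** The choice of $\chi$ and the bound on $\tilde\zeta$ give $\varphi^{(2)}=q\varepsilon(\ell v-\nu+O(q))$. Hence

$$[p_i(Q)\varphi]^{(2)}=p_i(0)\,q\varepsilon\big((\ell-\ell_i)v-\nu+O(q)\big).\tag{15}$$

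Let $\Pi_k$ be the sum of $\sum_iU_i(0)\pi_i$ over the layers before $k$. It is nondecreasing in $k$. Summing the second coordinate of (12) gives

$$w_k=w_0+\frac q4(a-\xi_k)-Pq\nu\varepsilon k+\Pi_k+O(q^2).\tag{16}$$

A push in layer $k$ requires $w_k=O(q\varepsilon)$. By (14) and (16), it therefore requires $\xi_k=a+O(\nu)$.

At least one push occurs before $N$, since otherwise (16) gives $w_N<0$. Apply (16) between the last push and $N$, using $\xi_k\le\xi_N+O(q)$. This gives $w_N=O(q^2)$. Consequently,

$$\Pi_N=Pq\nu T+O(q^{7/4}),\qquad w_k=\frac q4(a-\xi_k)+O(q\nu)\quad(k\le N).\tag{17}$$

We next show that the pushes at stages $i<s$ total only $O(q^2)$. By (15) and induction over the stages, every push is $O(q\varepsilon(|v|+\nu))$. For a large constant $C_2$, (14) divides the revolution into three parts.

- On one interval, $v\ge C_2\nu$. There (15) is positive for every $i<s$, so no intermediate push occurs.
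- On another interval, $v\le-C_2\nu$. There $\Delta^{(2)}\ge Pq\varepsilon|v|/8$, so $w$ increases and each push is $O(\Delta^{(2)})$. Pushes occur only while $w=O(q\varepsilon)$, so they total $O(q\varepsilon)$.
- The remaining $O(\nu/\varepsilon)$ layers have $v=O(\nu)$. They contribute $O(q\nu^2)=O(q^2)$.

By (17), the final-stage pushes therefore satisfy

$$\sum_{k<N}\pi_{s,k}=Pq\nu T+O(q^{7/4}).\tag{18}$$

**Step 4: Energy balance.** By (13),

$$\mu+r=\sigma D\mathbf 1^\top\Delta+\mathcal L(\zeta-\zeta^+),\qquad\mathcal L=\mathbf 1^\top(I-Z)^{-1}.$$

Substituting this into (12) gives

$$H\Delta=-t\sigma\mathcal L(\zeta-\zeta^+)\mathbf 1-t\varepsilon(m+\varepsilon\hat\xi)(1,\chi)^\top-q\varepsilon\nu e_2+\sum_i\pi_i\,p_s(Q)^{-1}U_i(Q)e_2.\tag{19}$$

With $\bar x=(\xi,w)^\top+\Delta/2$, we have the exact identity

$$\mathcal E^+-\mathcal E=\bar x^\top H\Delta+t\varepsilon\hat\xi^+\big(m+\tfrac12h\varepsilon\hat\xi^+\big).$$

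We sum over $k<N$ and treat the four terms of (19) in turn.

1. The first term contributes $O(q\varepsilon)$ by summation by parts. Indeed, $\sigma\zeta=O(q\varepsilon)$, and $\bar x$ has total variation $O(1)$.

2. The second term, together with the last term of the energy identity, equals
$$t\varepsilon^2\big(\tfrac12h\xi^2-\tfrac12Ptm^2-\xi^2\big)+O(q\varepsilon^2)$$
in each layer. By (14), the sum is $-\frac12\varepsilon tTa^2+O(q\varepsilon)$.

3. By (14) and (17), the third term contributes $-\frac14q^2\nu Ta+O(q^3)$.

4. In a layer with a push, $\bar x=(a+O(\nu),O(q\varepsilon))$. So each intermediate push has coefficient $O(q)$, and these pushes contribute $O(q^3)$. Since $p_s(Q)^{-1}=(I+\ell_sQ)/P+O(q^2)$, the final push has coefficient $q\ell_sa/P+O(q\nu)$. By (18), the fourth term contributes $\ell_sq^2\nu Ta+O(q^{11/4})$.

Now $\ell_s-\frac14=\ell$ and $\ell q^2\nu=\frac12\varepsilon ta_*$. Adding the four contributions gives, uniformly over admissible states,

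$$\mathcal E_N-\mathcal E_0=\tfrac12\varepsilon tT\,a(a_*-a)+o(\varepsilon).$$

**Step 5: Conclusion.** The energy changes by $O(\varepsilon)$ per revolution. It increases near the lower end of its admissible range and decreases near the upper end. So for small $q$ it stays in that range. Steps 2 and 3 give the other admissibility conditions at time $N$.

The revolution therefore repeats forever. By (14), $\xi_k$ is bounded, exceeds $a_*/3$ infinitely often, and falls below $-a_*/3$ infinitely often.

Finally, start with $\xi=a_*$ and $w=m=\mu=r=y^{(2)}=0$. After one layer, $y^{(2)}=0$ and $w\ge0$, and all other admissibility inequalities hold strictly. By continuity and the threshold margins in Step 2, the same is true for every nearby starting point. ∎

### C. Proof of Theorem 3

Fix a KKT point $(x^*,y^*,\lambda^*)$. Put

$$r_k=Ax_k+y_k-b,\quad\mu_k=(\lambda_k-\lambda^*)/\beta,\quad z_k=A(x_k-x^*),\quad S=I/t-A^\top A,$$

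and let $\Delta$ denote a forward difference. The step condition gives $S\succ C_aA^\top A$. Define

$$V_k=\|x_k-x^*\|_S^2+\frac{\|y_k-y^*\|^2}\gamma+\frac{\|\mu_k\|^2}h,$$

$$\Gamma_k=\beta^{-1}\big[f(x_k)+g(y_k)-f(x^*)-g(y^*)+\langle\lambda^*,r_k\rangle\big]\ge0.$$

The optimality conditions of (4) are

$$\begin{aligned}-A^\top\Big(\lambda_k/\beta+r_{k+1}-\Delta y_k+\sum_l\kappa_l\Delta z_{k-l}\Big)-S\Delta x_k&\in\beta^{-1}\partial f(x_{k+1}),\\-(\lambda_k/\beta+r_{k+1})-(1/\gamma-1)\Delta y_k&\in\beta^{-1}\partial g(y_{k+1}).\end{aligned}\tag{20}$$

Apply the subgradient inequalities at $(x^*,y^*)$. Using $z_{k+1}=r_{k+1}-(y_{k+1}-y^*)$ and $\Delta\mu_k=hr_{k+1}$, we obtain

$$2\Gamma_{k+1}+\Delta V_k+\|\Delta x_k\|_S^2+B_k+2\sum_l\kappa_l\langle\Delta z_{k-l},z_{k+1}\rangle\le0,\tag{21}$$

where

$$B_k=\|\Delta y_k\|^2/\gamma-2\langle\Delta y_k,r_{k+1}\rangle+(2-h)\|r_{k+1}\|^2.$$

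If $\gamma+h<2$, this form is positive definite. If $\gamma=h=1$, it is nonnegative, and $-\lambda_k\in\partial g(y_k)$ for $k\ge1$. Monotonicity then gives $\langle\Delta y_k,r_{k+1}\rangle\le0$. In both cases, $B_k\ge c(\|\Delta y_k\|^2+\|r_{k+1}\|^2)$ for some $c>0$ and all $k\ge1$.

For the memory terms, use

$$2\langle\Delta z_{k-l},z_{k+1}\rangle=\|z_{k-l+1}\|^2-\|z_{k-l}\|^2+\|\Delta z_{k-l}\|^2+2\sum_{j=0}^{l-1}\langle\Delta z_{k-l},\Delta z_{k-j}\rangle.$$

Sum over $k_0\le k<K$. The first difference telescopes. The other terms total at most $(2l+1)\sum_{k=k_0-L}^{K-1}\|\Delta z_k\|^2$ in absolute value. Moreover, $C_a\|z_j\|^2\le V_j$ and $\sum_l|\kappa_l|\le C_a/3$.

With $\bar V_{k_0}=\max_{k_0-L\le j\le k_0}V_j$, (21) therefore gives

$$V_K+\sum_{k=k_0}^{K-1}\big(2\Gamma_{k+1}+\|\Delta x_k\|^2_{S-C_aA^\top A}+B_k\big)\le C\bar V_{k_0}+\frac13\max_{k_0-L\le j<K}V_j,$$

where $C\ge1$ depends only on $L$. By induction on $K$,

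$$\sup_{K\ge k_0}V_K\le\tfrac32C\,\bar V_{k_0},\tag{22}$$

and the sum on the left is bounded uniformly in $K$.

Thus the iterates are bounded, and their increments and residuals tend to zero. By (20), every cluster point is a KKT point. Take one as the reference point. Then $\bar V_{k_0}\to0$ along a subsequence, and (22) gives convergence of the whole sequence.

The average of the first $K$ iterates has residual $(\mu_K-\mu_0)/(hK)=O(1/K)$. By convexity, its gap $\Gamma$ lies between $0$ and $K^{-1}\sum_{k=1}^K\Gamma_k=O(1/K)$. These two bounds give the bound on the objective error. ∎
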